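# Convergence of SGD with Filter: From Step Response to a Sharp Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theoretical result of Yao et al. on SGDF (SGD with Filter) is a pair of guarantees: regret $O(\sqrt T)$ for convex losses, and squared gradient norm $O(\log T/\sqrt T)$ for smooth non-convex objectives. We set out to simplify their proof, but neither guarantee can be proved as stated. Both are false for all $\beta_1,\beta_2\in(0,1)$, including the default values. We give a short, elementary proof of corrected statements, based on one estimate for the response of the filter to a step. The non-convex bound holds once the squared mean response to pure noise is added, and the coefficient of this term is optimal. For symmetric noise the term is zero and the original bound is recovered. The same estimate yields a corrected regret bound and the counterexample.

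## 1. Introduction

A stochastic optimizer turns a stream of noisy gradients into a search direction. Momentum does this with fixed weights. SGDF, proposed by Yao et al. [1], mixes the momentum and the newest gradient through a gain computed from the data.

Two convergence theorems are stated in [1] for step sizes $\alpha_t=\alpha/\sqrt t$. Theorem 4.1 there considers convex losses $f_t$ with bounded gradients and bounded iterates. It bounds the regret by an explicit expression which, uniformly over such losses, gives
$$
R(T):=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(\theta^*)\big)=O(\sqrt T). \tag{1}
$$
Theorem 4.2 there considers an $L$-smooth objective $f$ with bounded gradients, bounded iterates and independent centered noise. It asserts that
$$
\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2\le \frac{C_7\alpha^2(\log T+1)+C_8}{2\alpha\sqrt T}, \tag{2}
$$
where neither constant depends on $T$ and $C_7$ does not depend on the dimension.

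Each proof contains an invalid step. The convex proof uses $\sum_{t\le T} g_{t,i}\le 2G_\infty\|g_{1:T,i}\|_2$, which fails for $g_{t,i}=G_\infty=1$ and $T>4$. The non-convex proof, in its final summation, replaces $\sum_t\alpha_t$ by $\sum_t\alpha_t^2$. These sums have orders $\sqrt T$ and $\log T$.

**The statements themselves are false, so we do not prove them in their original generality.** The gain is smallest at the moment an outlier arrives and larger while the outlier is being forgotten. Centered but skewed noise can therefore leave the filter with a nonzero mean, which shrinking step sizes do not remove. Once this mean is isolated, the usual analysis of SGD applies.

Our contributions are the following.

- We prove one inequality for the filter, and deduce that SGDF behaves like SGD with a deterministic bias (Sec. 3).
- We derive corrected forms of (1) and (2) for the unmodified algorithm, in a few lines each. For symmetric noise we obtain (2) itself (Sec. 4).
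- We disprove (1) and (2) for all $\beta_1,\beta_2\in(0,1)$, and show that the coefficient of our correction to (2) cannot be lowered (Sec. 5).

## 2. Related Works

**Analyses of SGDF.** The non-convex argument in [1] introduces an extrapolated sequence of iterates and estimates term by term how the gain changes. Our proof needs neither device. The later version [2] uses the square root of the gain and retains (2), up to constants; our counterexample also covers that algorithm (Appendix D). The convex theorem of [2] concerns a gain with a decaying exponent, which we do not study.

**Non-convergence and Symmetry.** Reddi et al. [3] used rare large gradients to refute the regret bound of Adam, and our example borrows this idea. The closest results in spirit are due to Dereich and Jentzen [4] and Dereich et al. [5]. The former treat Adam's update as a function of the gradient history and show that its limits are governed by an averaged vector field. The latter prove, for a class of quadratic problems, that Adam finds the minimizer exactly when the data are symmetric. Our bias is the SGDF counterpart of the discrepancy between that vector field and the gradient. Noise symmetry is also used for memoryless nonlinear SGD in [6, 7].

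**Biased and Dependent Gradients.** Karimi et al. [8] obtain bounds of the form "bias plus $\log T/\sqrt T$" for stochastic approximation with Markov noise; see also [9] for biased SGD. We handle dependence by resampling past inputs, a standard coupling for nonlinear time series [10]. Our final summations are the classical ones of Zinkevich [11] and Ghadimi and Lan [12]. All the steps we need are proved below.

## 3. The Bias of the Filter

### 3.1 Step Response

We first separate the filter from the optimization loop. Norms are Euclidean. The proofs for this section are in Appendix A.

**Definition 3.1.** Fix $\beta_1,\beta_2\in[0,1)$ and $\kappa\in(0,2]$. For a sequence $x=(x_1,x_2,\dots)$ in $\mathbb R^d$, put $m_0=s_0=0$ and define, coordinate by coordinate,
$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)x_t, &
s_t&=\beta_2s_{t-1}+(1-\beta_2)(x_t-m_t)^2,\\
\widehat m_t&=\frac{m_t}{1-\beta_1^t}, &
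v_t&=\sqrt{\frac{c_t\,s_t}{1-\beta_2^t}},\quad c_t=\frac{(1-\beta_1)(1-\beta_1^{2t})}{1+\beta_1},\\
r_t&=x_t-\widehat m_t, &
K_t&=\frac{v_t^2}{v_t^2+r_t^2},
\end{aligned}
$$
with $0/0=0$. The output of the filter is
$$
F_t(x)=\widehat m_t+\kappa K_tr_t .
$$
SGDF starts from a fixed $\theta_1$ and iterates
$$
g_t=\nabla f_t(\theta_t),\qquad \widehat g_t=F_t(g),\qquad \theta_{t+1}=\theta_t-\alpha_t\widehat g_t,\qquad \alpha_t=\alpha/\sqrt t .
$$

Algorithm 1 of [1] has $\kappa=2$, while the proofs there use $\kappa=1$. We cover both. Since $\widehat m_t$ is a convex combination of $x_1,\dots,x_t$ and $|\kappa K_t-1|\le1$, we have
$$
\|F_t(x)-x_t\|\le\|r_t\|,\qquad \|F_t(x)\|\le3\max_{k\le t}\|x_k\|. \tag{3}
$$

Set $\rho=\sqrt{\max(\beta_1,\beta_2)}$ and $\tau=1/(1-\rho)$. The *recent variation* of a sequence $z$ is
$$
V_t(z)=\sum_{k=1}^t\rho^{t-k}\|z_k-z_{k-1}\|,
$$
where always $z_0:=0$ and $0^0:=1$. For nonincreasing weights $\omega_t\ge0$, exchanging the order of summation gives
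$$
\sum_{t=1}^T\omega_tV_t(z)\le\tau\sum_{t=1}^T\omega_t\|z_t-z_{t-1}\|. \tag{4}
$$

**Lemma 3.2 (Step response).** For all sequences $x,z$ and all $t\geq 1$,
$$
\|F_t(x+z)-F_t(x)-z_t\|\le4V_t(z).
$$

Thus a slowly varying signal passes through the filter almost unchanged, whatever else the input contains.

### 3.2 Signal and Noise

**Assumption 3.3.** The gradients have the form $g_t=h_t+\zeta_t$. The $\zeta_t$ are independent with mean zero, $h_t$ is a function of $\zeta_1,\dots,\zeta_{t-1}$, and $\|g_t\|,\|h_t\|\le G$ for all $t\ge1$.

With $h_t=\nabla f(\theta_t)$, these are assumptions A2 and A3 of [1] in the form that its proof uses: independence is mutual, and the bounds include $t=1$. With $\zeta=0$, the assumption covers any deterministic sequence of losses with bounded gradients.

Define the *bias* as the mean response to noise alone:
$$
b_t=\mathbb E\,F_t(\zeta).
$$
It is determined by the filter and the law of the noise. The next lemma says that, when tested against a slowly moving vector, $\widehat g_t$ may be replaced by $h_t+b_t$.

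**Lemma 3.4.** Under Assumption 3.3, let each $u_k$, $k\le t$, be a function of $\zeta_1,\dots,\zeta_{k-1}$ with $\|u_k\|\le U$. Then
$$
\big|\mathbb E\langle u_t,\widehat g_t-h_t-b_t\rangle\big|\le4U\,\mathbb EV_t(h)+32\tau G\,\mathbb EV_t(u).
$$

**Lemma 3.5.** Under Assumption 3.3, the following hold.

- (a) If each $\zeta_k$ has the same law as $-\zeta_k$, then $b_t=0$.
- (b) If $\mathbb E\|\zeta_k\|^2\le\sigma^2$ for all $k$, then $\|b_t\|^2\le2\sigma^2$.
- (c) If $\beta_1\beta_2=0$, then $\|b_t\|\le4G\beta_1^t$.

## 4. Convergence in the Convex and Non-convex Cases

Both theorems follow from Lemma 3.4, with $u_t=\theta_t-\theta^*$ in the first and $u_t=\nabla f(\theta_t)$ in the second. The proofs are in Appendices B and C.

**Theorem 4.1 (Convex losses).** Suppose Assumption 3.3 holds and every $f_t$ is convex. Let $\theta^*$ be a fixed point of $\mathbb R^d$ with $\|\theta_t-\theta^*\|\le D$ for $t\le T$. Then
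$$
\mathbb E R(T)\le\Big(\frac{D^2}{2\alpha}+201\tau^2\alpha G^2\Big)\sqrt T+32\tau^2GD
+D\sum_{t=1}^T\Big(\|b_t\|+4\tau\,\mathbb E\|h_t-h_{t-1}\|\Big).
$$

For arbitrary deterministic losses, take $\zeta=0$. The result is (1) with the additional term $4\tau D\sum_t\|g_t-g_{t-1}\|$.

For stochastic losses with $h_t=\nabla f(\theta_t)$ and $f$ being $L$-smooth, (3) gives $\sum_t\|h_t-h_{t-1}\|\le G+6\alpha LG\sqrt T$. If the noise is also symmetric, the expected regret is therefore $O(\sqrt T)$.

**Theorem 4.2 (Non-convex objectives).** Let $f$ have an $L$-Lipschitz gradient, and let $\Delta=f(\theta_1)-\inf f<\infty$. Suppose Assumption 3.3 holds with $h_t=\nabla f(\theta_t)$. Then for every $T\ge1$,
$$
\min_{t\le T}\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{C_7\alpha^2(\log T+1)+C_8}{2\alpha\sqrt T}+B_T,
$$
where
$$
B_T=\frac{\sum_{t\le T}\alpha_t\|b_t\|^2}{\sum_{t\le T}\alpha_t},\qquad
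C_7=450\tau^2LG^2,\qquad C_8=4\Delta+144\tau^2\alpha G^2 .
$$

The infimum may be taken over any set containing the iterates. Hence the bounded-iterates assumption of [1] implies $\Delta<\infty$, and it is needed for nothing else.

Lemma 3.5 now has three consequences.

- For symmetric noise, $B_T=0$. This is exactly (2), for all $\beta_1,\beta_2\in[0,1)$ and $\alpha>0$, with no dimension factor in either constant.
- For any noise of variance at most $\sigma^2$, we have $B_T\le2\sigma^2$.
- If $\beta_1\beta_2=0$, then (2) holds without symmetry, after adding $32\tau\alpha G^2$ to $C_8$.

## 5. A Counterexample

The additional terms in Sec. 4 cannot be dropped, even in one dimension.

**Theorem 5.1 (Non-convergence).** Let $\beta_1,\beta_2,\eta\in(0,1)$ and $\alpha>0$. There are a convex, Lipschitz, $1$-smooth function $f:\mathbb R\to\mathbb R$ with minimizer $\theta^*=0$, i.i.d. centered two-valued noise $\zeta_t$, a starting point $\theta_1$ and a number $b>0$ with the following properties. For SGDF on the losses $f_t(\theta)=f(\theta)+\zeta_t\theta$, all iterates of all realizations lie in one bounded interval, and
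$$
\inf_{t\ge1}\mathbb E f'(\theta_t)^2\ge(1-\eta)^2b^2,\qquad
\limsup_{T\to\infty}B_T\le(1+\eta)^2b^2,
$$
$$
\mathbb E R(T)\ge\tfrac12(1-\eta)^2b^2\,T\quad\text{for all }T\ge1 .
$$

The proof is in Appendix D. The example satisfies all the hypotheses of [1], including $T^{-1}\sum_{t\le T}f_t\to f$ almost surely.

The first inequality refutes (2) for any choice of constants. Combined with Sec. 4, it shows that (2) holds for all admissible problems if and only if $\beta_1\beta_2=0$. Since $\eta$ is arbitrary, the first two inequalities show that $B_T$ in Theorem 4.2 cannot be multiplied by any constant smaller than one.

By the third inequality, for every large $T$ some realization violates (1). That realization is a deterministic sequence of convex losses. Using the best comparator in hindsight only increases its regret.

## 6. Limitations and Future Work

As in [1], the noise terms are independent, which excludes noise whose law changes with the iterate. In that setting one would expect a bias that depends on $\theta$, as in [4]. Our constants are not optimized, and $\tau$ is about $2000$ for $\beta_2=0.999$.

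The counterexample uses rare spikes. It does not estimate the bias in network training or bear on the experiments of [1]. We also leave aside the continuous-time estimate for ordinary momentum in Theorem 3.3 of [1], which motivates SGDF but is not a statement about it.

## 7. Conclusion

The SGDF filter passes the slowly varying true gradient and adds its own response to the noise. A single step-response estimate makes this precise and reduces the analysis to that of biased SGD. The claimed non-convex bound holds for symmetric noise. In general it needs the term $B_T$, with coefficient exactly one.

## Appendix A. Filter Estimates (Section 3)

**Proof of Lemma 3.2.** In each coordinate $F_t(x)=x_t+\psi(v_t,r_t)$, where $\psi(v,r)=(\kappa K-1)r$ and $K=v^2/(v^2+r^2)$. The function $\psi$ is continuous. Away from the origin,
$$
|\partial_r\psi|=|\kappa K(2K-1)-1|\le2,\qquad
|\partial_v\psi|=\kappa(1-K)\frac{2|vr|}{v^2+r^2}\le2 .
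$$
As functions of the input, $r_t$ is linear and $v_t$ is a seminorm, being a weighted Euclidean norm of linear forms. Hence, in each coordinate,
$$
|F_t(x+z)-F_t(x)-z_t|\le2|r_t(z)|+2v_t(z). \tag{5}
$$

Consider the scalar unit step, equal to $0$ before time $k\le t$ and to $1$ from then on. For this input, $1-m_{k+i}=\beta_1^{i+1}$ for $i\ge0$. Since $m_t\le\widehat m_t\le1$, we get $0\le r_t\le\rho^{t-k}$. Since $c_t\le1-\beta_1$ and $\beta_1,\beta_2\le\rho^2$, we also get
$$
v_t^2\le(1-\beta_1)\sum_{i=0}^{t-k}\beta_2^{t-k-i}\beta_1^{2i}
\le\rho^{2(t-k)}(1-\beta_1)\sum_{i\ge0}\beta_1^i=\rho^{2(t-k)} .
$$
By (5), adding to any input a step of height $w\in\mathbb R^d$ at time $k$ changes $F_t$ by $w$, up to an error of norm at most $4\rho^{t-k}\|w\|$. Up to time $t$, the sequence $z$ is the sum of steps of heights $z_k-z_{k-1}$ at times $k\le t$. Add them to $x$ one at a time. ∎

**Proof of Lemma 3.4.** Lemma 3.2 gives $\|\widehat g_t-h_t-F_t(\zeta)\|\le4V_t(h)$, which accounts for the first term.

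For $k\le t$, let $\zeta^{(k)}$ be $\zeta$ with its first $k-1$ entries replaced by independent copies. Then $F_t(\zeta^{(k)})$ has mean $b_t$ and is independent of $u_k-u_{k-1}$. Therefore
$$
\mathbb E\langle u_t,F_t(\zeta)-b_t\rangle=\sum_{k=1}^t\mathbb E\big\langle u_k-u_{k-1},\,F_t(\zeta)-F_t(\zeta^{(k)})\big\rangle .
$$
The sequence $\zeta-\zeta^{(k)}$ vanishes from time $k$ on. Its increments have norm at most $8G$, because $\|\zeta_j\|\le2G$. By Lemma 3.2 again,
$$
\|F_t(\zeta)-F_t(\zeta^{(k)})\|\le32G\sum_{j=1}^k\rho^{t-j}\le32\tau G\rho^{t-k}.
$$
Substituting this bound gives the second term. ∎

**Proof of Lemma 3.5.** (a) We have $F_t(-x)=-F_t(x)$, and $\zeta$ has the same law as $-\zeta$.

(b) By (3), $\|b_t\|^2=\|\mathbb E[F_t(\zeta)-\zeta_t]\|^2\le\mathbb E\|r_t(\zeta)\|^2$. In the linear form $r_t$, the last coefficient lies in $[0,1]$ and the absolute values of the others sum to at most $1$. The squares of the coefficients thus sum to at most $2$, and the $\zeta_k$ are uncorrelated.

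(c) If $\beta_1=0$, then $r_t=0$ and $b_t=0$. If $\beta_2=0$, then $v_t=\sqrt{c_t}\,|\zeta_t-m_t|$, which differs from $\sqrt{c_t}\,|r_t|$ by at most $\beta_1^t|\widehat m_t|$ in each coordinate. The vector $\psi(\sqrt{c_t}\,|r_t|,r_t)$ is a deterministic multiple of $r_t$, so it has mean zero. Using $|\partial_v\psi|\le2$, we obtain $\|b_t\|\le2\beta_1^t\,\mathbb E\|\widehat m_t\|\le4G\beta_1^t$. ∎

## Appendix B. The Convex Case (Theorem 4.1)

**Proof.** Put $u_t=\theta_t-\theta^*$. Convexity, the identity $\mathbb E\langle u_t,\zeta_t\rangle=0$ and Lemma 3.4 give
$$
\mathbb ER(T)\le\sum_{t\le T}\mathbb E\langle u_t,h_t\rangle
\le\sum_{t\le T}\mathbb E\Big[\langle u_t,\widehat g_t\rangle+D\|b_t\|+4DV_t(h)+32\tau GV_t(u)\Big].
$$
We have $\|\widehat g_t\|\le3G$ and $\sum_{t\le T}\alpha_t\le2\alpha\sqrt T$. Since $1/\alpha_t$ increases, summation by parts gives
$$
\sum_{t\le T}\langle u_t,\widehat g_t\rangle
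=\sum_{t\le T}\Big(\frac{\|u_t\|^2-\|u_{t+1}\|^2}{2\alpha_t}+\frac{\alpha_t}2\|\widehat g_t\|^2\Big)
\le\Big(\frac{D^2}{2\alpha}+9\alpha G^2\Big)\sqrt T .
$$
By (4),
$$
\sum_{t\le T}V_t(u)\le\tau\big(D+6\alpha G\sqrt T\big),\qquad
\sum_{t\le T}V_t(h)\le\tau\sum_{t\le T}\|h_t-h_{t-1}\| .
$$
Substitute these three bounds and use $9+192\tau^2\le201\tau^2$. ∎

## Appendix C. The Non-convex Case (Theorem 4.2)

**Proof.** Let $A=\sum_{t\le T}\alpha_t^2\le\alpha^2(\log T+1)$. Smoothness and $\|\widehat g_t\|\le3G$ give
$$
f(\theta_{t+1})\le f(\theta_t)-\alpha_t\langle h_t,\widehat g_t\rangle+\tfrac92LG^2\alpha_t^2,
\qquad \|h_{t+1}-h_t\|\le3LG\alpha_t .
$$
Sum the first inequality, and insert the second into (4):
$$
\sum_{t\le T}\alpha_t\langle h_t,\widehat g_t\rangle\le\Delta+\tfrac92LG^2A,
\qquad
\sum_{t\le T}\alpha_tV_t(h)\le\tau(\alpha G+3LGA).
$$
Lemma 3.4 with $u=h$, together with $2\langle h_t,h_t+b_t\rangle\ge\|h_t\|^2-\|b_t\|^2$, gives
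$$
\mathbb E\|h_t\|^2-\|b_t\|^2\le2\,\mathbb E\langle h_t,\widehat g_t\rangle+72\tau G\,\mathbb EV_t(h).
$$
Multiplying by $\alpha_t$ and summing, we find
$$
\sum_{t\le T}\alpha_t\,\mathbb E\|h_t\|^2\le\sum_{t\le T}\alpha_t\|b_t\|^2+2\Delta+72\tau^2\alpha G^2+225\tau^2LG^2A .
$$
Divide by $\sum_{t\le T}\alpha_t$, which is at least $\alpha\sqrt T$. ∎

## Appendix D. The Counterexample (Theorem 5.1)

**Proof.** We compute the response to one spike, deduce that rare spikes give a negative bias, and then choose the objective.

**1. One spike.** Let $\mathbf e_k$ be the scalar input equal to $1$ at time $k$ and to $0$ elsewhere. For this input, $x_{k+j}-m_{k+j}=a_j$, where
$$
a_0=\beta_1,\qquad a_j=-(1-\beta_1)\beta_1^j\quad(j\ge1),\qquad\sum_{j\ge0}a_j=0 .
$$
Let $t\to\infty$ with $j=t-k$ fixed. Then $r_t\to a_j$ and $K_t\to\bar K_j=cq_j/(1+cq_j)$, where
$$
c=\frac{(1-\beta_1)(1-\beta_2)}{1+\beta_1},\qquad
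q_j=\frac1{a_j^2}\sum_{i=0}^j\beta_2^{j-i}a_i^2 .
$$
Here $q_0=1$, and $q_j>1$ for $j\ge1$ because $\beta_2>0$. So $\bar K_j>\bar K_0$ for $j\ge1$, and
$$
S:=-\kappa\sum_{j\ge0}\bar K_ja_j=\kappa\sum_{j\ge1}(\bar K_j-\bar K_0)|a_j|\in(0,2].
$$
We have $\sum_{k\le t}\widehat m_t(\mathbf e_k)=1$ and $|r_t(\mathbf e_k)|\le\beta_1^{t-k}$. Dominated convergence therefore gives
$$
\sum_{k=1}^tF_t(\mathbf e_k)\longrightarrow1-S. \tag{6}
$$

**2. Rare spikes.** Let the $X_t$ be i.i.d. Bernoulli variables of mean $p$. Put $\zeta_t=X_t-p$, and let $Y^k=\sum_{j<k}X_j\mathbf e_j$ be the input cut off before time $k$. Inserting the spikes in order gives
$$
\mathbb EF_t(X)=p\sum_{k=1}^t\mathbb E\big[F_t(\mathbf e_k+Y^k)-F_t(Y^k)\big].
$$
Apply Lemma 3.2 with $z=Y^k$, once at $x=\mathbf e_k$ and once at $x=0$. It shows that the bracket is within $8V_t(Y^k)$ of $F_t(\mathbf e_k)$. The increments of $Y^k$ have mean absolute value at most $2p$ and vanish after time $k$, so $\mathbb EV_t(Y^k)\le2p\tau\rho^{t-k}$. Hence
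$$
\Big|\mathbb EF_t(X)-p\sum_{k=1}^tF_t(\mathbf e_k)\Big|\le16\tau^2p^2 .
$$
Lemma 3.2 with the constant sequence $z=-p$ gives $|F_t(\zeta)-F_t(X)+p|\le4p\rho^{t-1}$. Together with (6), these estimates yield $\limsup_t|b_t+pS|\le16\tau^2p^2$.

Fix $p\in(0,1)$ with $16\tau^2p<\eta S$, and put $b=pS\le2$. Then
$$
\limsup_{t\to\infty}|b_t+b|<\eta b. \tag{7}
$$
Since $\sum_t\alpha_t=\infty$, this proves the bound on $B_T$.

**3. The objective.** For $\lambda\in(0,1]$, define
$$
f(0)=0,\qquad f'(\theta)=\max\{-5,\min\{\lambda\theta,5\}\},\qquad\theta_1=4/\lambda .
$$
Write $y_t=\lambda\theta_t$, $h_t=f'(\theta_t)$ and $w_t=h_t-\widehat g_t$. We have $|\zeta_t|\le1$ and $|g_t|\le6$. So (3) gives $|F_t(\zeta)|\le3$ and $|y_{t+1}-y_t|\le18\lambda\alpha_t$. By Lemma 3.2,
$$
|w_t+F_t(\zeta)|\le4V_t(h)\le16\rho^{t-1}+72\sum_{k=2}^t\rho^{t-k}\alpha_{k-1}.
$$
The right side tends to zero and depends neither on $\lambda$ nor on the realization. By (7), there is a $t_0$, independent of $\lambda$, such that
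$$
|w_t|\le5\quad\text{and}\quad\mathbb Ew_t\ge(1-\eta)b\qquad(t\ge t_0). \tag{8}
$$

Choose $\lambda=\min\{1,1/(18\alpha t_0)\}$. We claim that
$$
|y_t|\le5\quad\text{and}\quad\mathbb Ey_t\ge(1-\eta)b\qquad(t\ge1). \tag{9}
$$
For $t\le t_0$, this holds because $y_t\in[3,5]$. If it holds at some $t\ge t_0$, then $h_t=y_t$, and
$$
y_{t+1}=(1-\lambda\alpha_t)\,y_t+\lambda\alpha_t\,w_t .
$$
This is a convex combination, so (8) carries (9) to time $t+1$.

By (9), the iterates stay in $[-5/\lambda,5/\lambda]$, and
$$
\mathbb Ef'(\theta_t)^2=\mathbb Ey_t^2\ge(1-\eta)^2b^2 .
$$
Finally, $\zeta_t$ is independent of $\theta_t$, so
$$
\mathbb E[f_t(\theta_t)-f_t(0)]=\frac{\mathbb Ey_t^2}{2\lambda}\ge\tfrac12(1-\eta)^2b^2 .
$$
Summing over $t$ gives the regret bound. ∎

**Remark (the square-root gain).** The algorithm of [2], with its exponent $1/2$, replaces $\kappa K_t$ by $v_t/\sqrt{v_t^2+r_t^2+\varepsilon}$. Writing $N=v^2+r^2+\varepsilon$, we then have $\psi=vr/\sqrt N-r$. For $v\ge0$ this is odd in $r$ and satisfies $|\psi|\le|r|$, and
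$$
\partial_r\psi=\frac{v(v^2+\varepsilon)}{N^{3/2}}-1\in[-1,0],\qquad
|\partial_v\psi|=\frac{|r|(r^2+\varepsilon)}{N^{3/2}}\le1 .
$$
So Lemmas 3.2, 3.4 and 3.5(a,b), and Theorems 4.1 and 4.2, hold with the same proofs.

In Step 1, for $\varepsilon=0$, the number $S$ becomes $\sum_{j\ge1}(\bar K_j^{1/2}-\bar K_0^{1/2})|a_j|>0$. By dominated convergence it stays positive for small $\varepsilon$, and Steps 2 and 3 are unchanged. Lastly, parameters $(\alpha,\varepsilon)$ on the losses $Mf_t$ produce the same iterates as parameters $(M\alpha,\varepsilon/M^2)$ on $f_t$. Taking $M$ large shows that (2) fails for this variant for every $\varepsilon\ge0$.
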